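\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{titlesec}
\titleformat*{\section}{\bfseries}
\titleformat*{\subsection}{\small\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\dist}{dist}

\title{A Phase Transition in the Asymptotic Distribution of Patterns Induced by Non-Differentiable Regularizers under Non-Lipschitz Loss Functions}
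\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Penalties such as the Lasso and SLOPE produce exact zeros and exact ties. The limiting law of these patterns is known when the loss is stochastically Lipschitz differentiable (SLD). We determine what happens for regression losses that behave like $|r|^\alpha$ at the origin, $0<\alpha<1$, all of which violate SLD. There is a phase transition at $\alpha=1/2$.

For $\alpha>1/2$ the known pattern law still holds, so SLD is not necessary. For $\alpha=1/2$ the estimation error has the usual limit, but the pattern has a new one. Under an elliptical design, it is the face reached at time one by a Brownian motion that runs in the subdifferential of the penalty and is absorbed by each face it hits. For $\alpha<1/2$ no Lipschitz penalty of size $o(n^{-\alpha})$ produces any pattern, even when it dominates the estimation error, and the threshold $n^{-\alpha}$ is sharp.

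The proofs rest on a bound for the number of near-minimizers of the objective, valid at every scale and for every penalty.
\end{abstract}

\section{Introduction}

A non-differentiable penalty is usually chosen for the structure that it creates. The Lasso sets coefficients to zero, while the Fused Lasso and SLOPE also tie them together \cite{lasso,fused,slope}. Such structures are called \emph{patterns} \cite{graczyk}. We study their distribution for
\begin{equation}\label{objective}
\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\rho(y_i-x_i^T\theta)+\lambda_nf(\theta),
\end{equation}
where $y_i=x_i^T\theta_0+\varepsilon_i$ and the dimension $p$ is fixed.

For least squares, Knight and Fu \cite{kf} found the limit of the rescaled error. Since the pattern is a discontinuous function of the estimator, its limit needs a separate argument, which was given by Hejn\'y, Wallin, Bogdan and Kos \cite{hwbk}. Hejn\'y, Wallin and Bogdan \cite{hwb} extended it to general losses under SLD, a Lipschitz counterpart of Pollard's stochastic differentiability \cite{pollard}. This condition asks that the remainder in the linear expansion of the empirical process have Lipschitz constant $o_p(1)$ on $n^{-1/2}$-neighborhoods of $\theta_0$. Their theory covers generalized linear models and the Huber and quantile losses, and it has since been applied to graphical models \cite{gslope}. In all these cases the limit of the pattern can be read from the limit of the error. This can fail for a non-polyhedral penalty \cite[Appendix A.5]{hwbk}.

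These works leave open how regular the \emph{loss} has to be, and what the pattern does otherwise. We answer both questions for losses with a cusp of order $\alpha\in(0,1)$. Here SLD always fails. With probability tending to one, some residual vanishes within distance $n^{-1/2}$ of $\theta_0$, and the empirical risk has infinite slope at that point.

Our main results are Theorems~\ref{thm:high}, \ref{thm:crit} and \ref{thm:low}. The first shows that the pattern law of \cite{hwb} holds for all $\alpha>1/2$, which is exactly the range where $\rho'(\varepsilon)$ has finite variance. The second gives a different limit law at $\alpha=1/2$. The third locates the penalty level at which patterns appear when $\alpha<1/2$. To our knowledge, these are the first limit laws for patterns under non-Lipschitz losses.

For unpenalized estimators, the role of the exponent $1/2$ in rates of convergence is classical \cite{rao,ih,lailee}, and Theorem~\ref{thm:error} below is of that familiar type. The absorbed Brownian motion is the continuous form of the walk that Lovett and Meka \cite{lm} use in discrepancy theory. In Section~\ref{sec:recovery} we average over translations, as Cattaneo, Cox, Jansson and Nagasawa \cite{ccjn} do for the argmax of a Gaussian process. They need the drift to lie in the Cameron--Martin space, whereas our Proposition~\ref{prop:count} allows any drift. Its proof resembles the isolation lemma \cite{mvv}. The proof of Lemma~\ref{lem:gap} combines a chain argument in the manner of Erd\H{o}s \cite{erdos} with a change of measure, as in \cite{chatterjee}.

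Section~\ref{sec:fluct} controls the empirical process at the minimizer. Section~\ref{sec:patterns} derives the limit laws, and Section~\ref{sec:recovery} treats pattern recovery for $\alpha<1/2$. Sections~\ref{sec:examples} and \ref{sec:discussion} contain examples and a discussion.

\subsection{Overview of the asymptotics}

The following informal count explains the three regimes. About $s$ residuals have size of order $s/n$. Their contribution to the slope of the empirical risk fluctuates by $n^{-\alpha}s^{\alpha-1/2}$. A pattern survives only if the penalty withstands these contributions for all $s=1,2,4,\dots,n$.

If $\alpha>1/2$, the large residuals dominate, and they form the usual Gaussian score. If $\alpha<1/2$, the few smallest residuals dominate, with slope $n^{-\alpha}$. If $\alpha=1/2$, all dyadic scales contribute equally. Those above $\sqrt n$ determine the estimation error, and those below $\sqrt n$ add up to a Brownian motion that affects only the pattern.

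The difficulty is that residuals are taken at the global minimizer of a rough, non-convex function, so they need not be typical. Uniform bounds over the parameter are too weak. At $\alpha=1/2$ they lose a factor $\sqrt{\log n}$ on each scale, which is the size of the effect under study.

\subsection{Model assumptions and notation}

The pairs $(x_i,\varepsilon_i)$ are i.i.d.\ copies of $(x,\varepsilon)$. For some $\alpha\in(0,1)$ and $M<\infty$ we assume:
\begin{itemize}
\item[A1)] $\Theta\subset\R^p$ is compact and $\theta_0$ is an interior point. The covariate $x$ is independent of $\varepsilon$, $\|x\|\le1$, and $\Sigma=\E[xx^T]$ is positive definite.
\item[A2)] $\rho\ge0$ is continuous, and $C^3$ away from $0$, with $|\rho^{(j)}(r)|\le M|r|^{\alpha-j}$ for $0\le j\le3$, and $\rho(r)\ge|r|^\alpha/M$ for $|r|\le1$. If $\alpha=1/2$, the limits $c_\pm=\lim_{r\to0^\pm}|r|\rho'(r)^2$ exist.
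\item[A3)] $\varepsilon$ has a density $q$ with finite Fisher information for location, and $q(0)>0$. If $\alpha\le1/2$, $q$ is Lipschitz.
\item[A4)] $g(t)=\E[\rho(\varepsilon-t)]$ is finite, has its unique minimum at $0$, and $g''(0)>0$.
\end{itemize}
By A3), $q$ is bounded and $q'\in L^1\cap L^2$. Thus $q$ is H\"older with an exponent $\beta$ satisfying $\alpha+\beta>1$: take $\beta=1/2$ if $\alpha>1/2$, and $\beta=1$ otherwise. Also $g''(t)=-\int\rho'(r)q'(r+t)\,dr$ is continuous. So the risk $G(\theta)=\E[g(x^T(\theta-\theta_0))]$ is $C^2$, with unique minimizer $\theta_0$ and Hessian $C=g''(0)\Sigma$ there.

Throughout, $\hat\theta_n$ is any measurable solution of \eqref{objective}. The loss is $\alpha$-H\"older. Hoeffding's inequality on a finite net therefore gives, for $\lambda_n\to0$ and fixed $\delta>0$, uniformly over penalties with a given Lipschitz constant,
\begin{equation}\label{consistency}
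\PP[\|\hat\theta_n-\theta_0\|>\delta]\le Ke^{-cn}.
\end{equation}

The positive constants $c,K$ do not depend on $n$ and may change between lines, and $n$ is always large. We write $B(a,r)$ for a closed ball, $\|\cdot\|_m$ for the $L^m(\PP)$ norm, and $L=\log n$. For a random function $T$ we put $\bar T(z)=T(z)-\E[T(z)]$, with the expectation taken at fixed $z$. The convex hull, relative interior and parallel space of a set are denoted by $\con$, $\ri$ and $\pa$.

\section{Fluctuations at the minimizer}\label{sec:fluct}

We pass to coordinates in which the residuals have spacing of order one:
\[
z=n(\theta-\theta_0),\qquad w_i=n\varepsilon_i,\qquad \ell(r)=n^\alpha\rho(r/n),\qquad \mu=n^\alpha\lambda_n.
\]
Multiplied by $n^{1+\alpha}$, the objective becomes
\[
\Phi(z)=Y(z)+F(z),\qquad Y(z)=\sum_{i=1}^n\ell(w_i-x_i^Tz),
\]
with $F(z)=n\mu f(\theta_0+z/n)$. The function $\ell$ satisfies the upper bounds in A2), and the lower bound for $|r|\le n$. Let $P$ be the law of $(w_i,x_i)$.

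In this section $D$ is \emph{any} nonempty compact subset of $B(0,\delta n)$, $F$ is \emph{any} non-random continuous function on $D$, and $\hat z$ is a measurable minimizer of $\Phi$ over $D$. The small constant $\delta$ is fixed in Lemma~\ref{lem:replace}. No constant depends on $D$ or $F$.

For $s\ge1$, an \emph{$s$-cube} is a set $Q=a_Q+[0,s)^p$ that meets $D$, where $a_Q\in s\mathbb Z^p$.

\begin{definition}
A point $z\in D$ is \emph{$(s,\kappa)$-optimal} if
\[
\Phi(z')\ge\Phi(z)-\kappa\,(s+\|z'-z\|)^\alpha\quad\text{for all }z'\in D.
\]
The number of $s$-cubes that contain such a point is $N(s,\kappa)$.
\end{definition}

Since $\ell$ is $\alpha$-H\"older uniformly in $n$, there is a constant $K_0$ with the following property. If $j$ observations are altered arbitrarily, every minimizer for the old sample is $(s,K_0j)$-optimal for the new one.

Conversely, a few well-placed observations attract the minimizer. For an $s$-cube $Q$ with $s\le2\delta n$, let $S_Q=\{(w,x):|w-x^Ta_Q|\le s\}$. For small $\delta$ we have $q(0)/2\le q(w/n)\le2q(0)$ on $S_Q$, so $nP(S_Q)\asymp s$. A \emph{$k$-replacement at $Q$} replaces each observation, independently with probability $k/n$, by a draw from $P(\cdot\mid S_Q)$. It turns $P^n$ into a product law with likelihood ratio
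\[
\Lambda_{Q,k}=\prod_{i=1}^n\Big(1-\frac kn+\frac{k\,\one_{S_Q}(w_i,x_i)}{nP(S_Q)}\Big).
\]
Call a sample \emph{typical} if at most $4\|q\|_\infty\sqrt\delta\,n$ of the $w_i$ satisfy $|w_i|\le\sqrt\delta\,n$. Under $P^n$, and under the modified laws with $k=O(\sqrt n)$, this fails with probability at most $e^{-cn}$.

\begin{lemma}\label{lem:replace}
For $\delta$ small enough there is $K_1\ge1+\sqrt p$ such that the following holds. Given a typical sample, with probability at least $1-Ke^{-ck}$ a $k$-replacement at $Q$ increases $\Phi(z')-\Phi(z)$ by at least $ck\|z'-a_Q\|^\alpha$, for all $z\in Q\cap D$ and all $z'\in D$ with $\|z'-a_Q\|\ge K_1s$.
\end{lemma}

\begin{proof}
By A1) and compactness of the sphere, there are $c_0>0$ and finitely many sets of covariates, each of positive probability, such that every unit vector $e$ has $|x^Te|\ge c_0$ throughout one of them. By Chernoff's bound, with the stated probability three things happen. At most $2k$ observations are replaced. Each of these sets receives at least $c_1k$ new ones. At most $8\|q\|_\infty\sqrt\delta\,k$ of the removed ones have $|w_i|\le\sqrt\delta\,n$.

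Put $r=\|z'-a_Q\|\le K\delta n$. If $K_1\ge2/c_0$, the new observations contribute at least
\[
c_1k(c_0r/2)^\alpha/M-Kks^\alpha
\]
to $\Phi(z')-\Phi(z)$. The removed ones contributed at most
\[
K\sqrt\delta\,kr^\alpha+Kkr(\sqrt\delta\,n)^{\alpha-1}\le K\big(\sqrt\delta+\delta^{(1-\alpha)/2}\big)kr^\alpha.
\]
The constants in these two displays do not depend on $\delta$. Take $K_1$ large and $\delta$ small.
\end{proof}

Let $B_Q=B(a_Q,K_1s)$, and let $\mathcal M_Q$ be the event that $B_Q$ contains a minimizer.

\begin{proposition}\label{prop:count}
Let $s\ge1$ and $A\ge1$. Sums below run over $s$-cubes.
\begin{itemize}
\item[i)] $\E[N(s,\kappa)]\le K(1+\kappa^2/s)^p$ for all $\kappa\ge0$.
\item[ii)] If the functions $\phi_Q$ satisfy $|\phi_Q|\le A/\sqrt s$ and $n\E|\phi_Q|\le A\sqrt s$, then
\[
\sum_Q\E\Big[\exp\Big(\sum_i\phi_Q(w_i,x_i)-n\E\phi_Q\Big)\one_{\mathcal M_Q}\Big]\le K_A.
\]
\item[iii)] If $s\le2\delta n$, $k\le A\sqrt s$ and $j\in\{-1,1,2\}$, then $\sum_Q\E[\Lambda_{Q,k}^j\one_{\mathcal M_Q}]\le K_A$.
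\end{itemize}
\end{proposition}

\begin{proof}
Let $N^*=\sup_{s\ge1}\E[N(s,\sqrt s)]$, so that $1\le N^*\le Kn^p$. We first prove all three bounds with an extra factor $N^*$, and then show that $N^*\le K$.

\medskip\noindent\textbf{Step 1:} (bounds in terms of $N^*$)\\
An $(s,\kappa)$-optimal point is $(s',\sqrt{s'})$-optimal for $s'=\max(s,\kappa^2)$. An $s'$-cube meets at most $(3s'/s)^p$ cubes of side $s$. Hence
\begin{equation}\label{countstar}
\E[N(s,\kappa)]\le3^p(1+\kappa^2/s)^pN^*.
\end{equation}

In ii) we have $(\E e^{\phi_Q-\E\phi_Q})^n\le\exp(K_An\E\phi_Q^2)\le K_A$. So the term for $Q$ is at most $K_AP_Q^n(\mathcal M_Q)$, where $dP_Q\propto e^{\phi_Q}dP$. If $s>2\delta n$, there are at most $2^p$ terms and we are done. Otherwise, the total variation distance between $P$ and $P_Q$ is at most $\pi=K_A\sqrt s/n<1$. Thus
\[
P=(1-\pi)P_0+\pi P_1,\qquad P_Q=(1-\pi)P_0+\pi P_2
\]
for some laws $P_0,P_1,P_2$. Draw a sample from $P_0$ and modify it in two independent ways, replacing each entry with probability $\pi$ by a draw from $P_1$, respectively $P_2$. This gives a $P$-sample and a $P_Q$-sample. Let $\nu_1,\nu_2$ be the numbers of replaced entries.

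The variable $\nu_1$ is independent of the $P_Q$-sample, and $\PP[\nu_1\le2n\pi]\ge1/2$. Therefore $P_Q^n(\mathcal M_Q)$ is at most twice the probability that $B_Q$ contains an $(s,K_0(\nu_2+2n\pi))$-optimal point for the $P$-sample. The variable $\nu_2$ is binomial with mean $K_A\sqrt s$ and independent of that sample. Summing over $Q$ and applying \eqref{countstar} given $\nu_2$ bounds the sum in ii) by $K_AN^*$.

For iii), write $\Lambda_{Q,k}=\exp\sum_i\phi_Q(w_i,x_i)$. Then $|\phi_Q|\le Kk/s$ and $n\E|\phi_Q|\le Kk$. Since $\E e^{\phi_Q}=1$, also $|n\E\phi_Q|\le K_An\E\phi_Q^2\le K_A$. The bound just proved, applied to $j\phi_Q$, gives $K_AN^*$ again.

\medskip\noindent\textbf{Step 2:} (a self-bounding inequality)\\
Let $s\le2\delta n$ and $k=A\sqrt s$, with $A$ a large constant. Suppose that the sample is typical and that $Q$ contains an $(s,\sqrt s)$-optimal point. By Lemma~\ref{lem:replace}, with probability at least $1/2$ a $k$-replacement leads to the event $\mathcal M_Q^*$ that \emph{all} minimizers lie in $B_Q$. At most $K$ of the events $\mathcal M_Q^*$ can occur together. The Cauchy--Schwarz inequality and Step 1 give
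\begin{align*}
\E[N(s,\sqrt s)]&\le Kn^pe^{-cn}+2\sum_Q\E[\Lambda_{Q,k}\one_{\mathcal M_Q^*}]\\
&\le K+2\Big(\sum_Q\PP[\mathcal M_Q^*]\Big)^{1/2}\Big(\sum_Q\E[\Lambda_{Q,k}^2\one_{\mathcal M_Q}]\Big)^{1/2}\le K+K\sqrt{N^*}.
\end{align*}
For $s>2\delta n$ the left side is at most $2^p$. Hence $N^*\le K+K\sqrt{N^*}$, and $N^*\le K$.
\end{proof}

It follows that local sums fluctuate no more at $\hat z$ than at a fixed point, up to a constant.

\begin{lemma}\label{lem:local}
Let $\varphi(r,x)$ be $C^1$ in $r$, vanish for $|r|>4$, and satisfy $|\varphi|,|\partial_r\varphi|\le A$. For $s\ge1$ put $T(z)=\sum_i\varphi((w_i-x_i^Tz)/s,x_i)$. Then for all non-random $b\in\R^p$ and all $m\ge1$,
\[
\Big\|\sup_{B(\hat z+b,s)}|\bar T|\Big\|_m\le K_A\,m\sqrt s.
\]
\end{lemma}

\begin{proof}
Let $\hat a$ be the corner of the $s$-cube containing $\hat z$, and put $Z(e)=\bar T(\hat a+b+se)/\sqrt s$. For fixed $e$, apply Proposition~\ref{prop:count}~ii) to
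\[
\phi_Q(w,x)=\pm s^{-1/2}\varphi\big((w-x^T(a_Q+b+se))/s,\,x\big).
\]
This gives $\E\exp|Z(e)|\le K_A$, so $\|Z(e)\|_m\le K_Am$. The same holds for the partial derivatives of $Z$. By Morrey's inequality, the supremum of $|Z|$ over $B(0,1+\sqrt p)$ is at most $K$ times the $L^{p+1}(de)$ norm of $|Z|+\|\nabla Z\|$ on this ball. Minkowski's inequality gives the claim for $m\ge p+1$, and hence for all $m$.
\end{proof}

We now split the loss into scales. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. From here on, scales $s$ are dyadic, $s\in\{1,2,4,\dots\}$. Put
\[
\ell_s(r)=\ell(r)(1-\chi(r/s)),\qquad Y_s(z)=\sum_i\ell_s(w_i-x_i^Tz),\qquad T_s=Y_s-Y_{2s}.
\]
The \emph{score at scale $s$} is
\[
\Gamma(z,s)=-\nabla Y_s(z)/\mu.
\]
It involves only the observations whose residual at $z$ exceeds $s$ in absolute value. By A2) and Lemma~\ref{lem:local}, with all suprema taken over $z\in B(\hat z+b,s)$,
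\begin{align}
\big\|\sup\|\nabla^j\bar T_s(z)\|\big\|_m&\le Km\,s^{\alpha+1/2-j},\qquad j=0,1,2,\label{pieces}\\
\big\|\sup\|\nabla^2\bar Y_s(z)\|\big\|_m&\le Km\,s^{\alpha-3/2},\label{hessian}\\
\big\|\sup\#\{i:|w_i-x_i^Tz|\le3s\}\big\|_m&\le Km\,s.\label{counts}
\end{align}
Here \eqref{hessian} is the sum of \eqref{pieces} over all scales from $s$ upward. The function $Y-Y_1$ is bounded by $K$ times the count in \eqref{counts} at $s=1$. Taking $D=\{0\}$ gives the same bounds around non-random centers.

Finally, $(\ell-\ell_s)'$ is supported in $[-2s,2s]$, has integral zero, and has $L^1$ norm at most $Ks^\alpha$. Since $q$ is $\beta$-H\"older, $\|\nabla\E(Y-Y_s)\|\le Ks^\alpha(s/n)^\beta$. As $\E Y(z)=n^{1+\alpha}G(\theta_0+z/n)$, this means
\begin{equation}\label{mean}
\E[\Gamma(z,s)]=-\lambda_n^{-1}\nabla G(\theta_0+z/n)+O\big(\lambda_n^{-1}(s/n)^{\alpha+\beta}\big).
\end{equation}

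\section{Asymptotic distribution of patterns}\label{sec:patterns}

\subsection{Patterns and the absorbed Brownian motion}

In this section $f$ is polyhedral, that is, a maximum of finitely many linear functions. As in \cite{hwb}, the pattern of $\theta$ can be identified with $\partial f(\theta)$. Put
\[
\cP=\partial f(\theta_0),\qquad h(u)=f'(\theta_0;u)=\max_{v\in\cP}v^Tu.
\]
For small $u$ we have $f(\theta_0+u)=f(\theta_0)+h(u)$, and $\partial f(\theta_0+u)=\partial h(u)$ is the face of the polytope $\cP$ on which $v^Tu$ is maximal. So the patterns near $\theta_0$ are the faces $\fp$ of $\cP$. The true pattern is $\cP$ itself, and a vertex corresponds to a point where $f$ is differentiable. The pattern space of $\fp$ is $U_\fp=\pa(\fp)^\perp$. For $\gamma\in\cP$, let $\fp(\gamma)$ be the face with $\gamma\in\ri\fp(\gamma)$.

Given $\sigma^2>0$, let $\Sigma_\fp$ be the covariance of $\mathcal N(0,\sigma^2\Sigma)$ conditioned to lie in $\pa(\fp)$. Explicitly, $\Sigma_\fp=\sigma^2R(R^T\Sigma^{-1}R)^{-1}R^T$ if the columns of $R$ are a basis of $\pa(\fp)$.

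\begin{definition}\label{def:bm}
The \emph{absorbed Brownian motion} in $\cP$, started at $\gamma$, moves as a Brownian motion with covariance $\Sigma_{\fp(\gamma)}$ per unit time until it hits the relative boundary of $\fp(\gamma)$. It then restarts from the hitting point by the same rule. At a vertex it stays fixed.
\end{definition}

\subsection{Main results}

We consider three regimes:
\[
\begin{array}{llll}
\text{(H)}&\alpha>1/2,&\lambda_n=n^{-1/2},&\sigma^2=\E[\rho'(\varepsilon)^2];\\[2pt]
\text{(C)}&\alpha=1/2,&\lambda_n=(\log n/n)^{1/2},&\sigma^2=q(0)(c_++c_-)/2;\\[2pt]
\text{(L)}&\alpha<1/2,&\lambda_n\to0,\ \ n\lambda_n^{3-2\alpha}\to\infty,&\sigma^2=0.
\end{array}
\]
Let $W\sim\mathcal N(0,\sigma^2\Sigma)$, and let $\hat u=u(W)$ minimize
\[
V(u)=\tfrac12u^TCu-u^TW+f'(\theta_0;u).
\]
Put $\gamma(W)=W-Cu(W)\in\partial h(u(W))$. The maps $u(\cdot)$ and $\gamma(\cdot)$ are continuous.

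\begin{theorem}\label{thm:error}
In each regime, $\hat u_n=(\hat\theta_n-\theta_0)/\lambda_n$ converges in distribution to $\hat u$.
\end{theorem}

\begin{theorem}\label{thm:high}
In regime \textup{(H)}, for every face $\fp$,
\[
\lim_{n\to\infty}\PP[\partial f(\hat\theta_n)=\fp]=\PP[\partial h(\hat u)=\fp]=\PP[\gamma(W)\in\ri\fp].
\]
\end{theorem}

\begin{theorem}\label{thm:crit}
In regime \textup{(C)}, assume that the law of $\Sigma^{-1/2}x$ is orthogonally invariant. Given $W$, let $(\gamma_t)_{t\ge0}$ be the absorbed Brownian motion in $\cP$ started at $\gamma(W)$. Then $(\hat u_n,\partial f(\hat\theta_n))$ converges in distribution to $(\hat u,\fp(\gamma_1))$. In particular, for every face $\fp$,
\[
\lim_{n\to\infty}\PP[\partial f(\hat\theta_n)=\fp]=\PP[\gamma_1\in\ri\fp].
\]
\end{theorem}

The law in Theorem~\ref{thm:high} is the one obtained in \cite{hwb} under SLD. It corresponds to time $0$ of the Brownian motion. The law in Theorem~\ref{thm:crit} differs from it whenever $f$ is not differentiable at $\theta_0$, because the motion leaves $\ri\cP$ by time one with positive probability.

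In the proofs we take $D=B(0,\delta n)$, with $\delta$ so small that $B(\theta_0,\delta)\subset\Theta$ and $F=\mu h$ on $D$ up to a constant. By \eqref{consistency}, we may choose $\hat z$ equal to $n(\hat\theta_n-\theta_0)$ with probability tending to one. Let $s_0$ be the largest scale not exceeding $n\lambda_n$. In all regimes
\[
\omega_n:=s_0^{\alpha-1/2}/\mu\asymp(n\lambda_n^{3-2\alpha})^{-1/2}\longrightarrow0.
\]

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Put $W_n=\bar\Gamma(0,s_0)$. This is the centered version of $(n\lambda_n)^{-1}\sum_ix_i\psi_n(\varepsilon_i)$, where $\psi_n$ is the derivative of $\rho(r)(1-\chi(nr/s_0))$.

In (H), $\psi_n(\varepsilon)\to\rho'(\varepsilon)$ in $L^2$, and $\E\rho'(\varepsilon)=-g'(0)=0$. In (C), the summands are uniformly small, $\E\psi_n(\varepsilon)=O(1)$, and
\[
\E\psi_n(\varepsilon)^2\sim q(0)(c_++c_-)\log(n/s_0)\sim\sigma^2L.
\]
In (L), $\E\psi_n(\varepsilon)^2\le K\lambda_n^{2\alpha-1}=o(n\lambda_n^2)$. So $W_n$ converges in distribution to $W$ in all cases.

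Fix $m>2p$ and a scale $S\ge s_0$. For each $s<S$, cover $B(0,S)$ by $K(S/s)^p$ balls of radius $s$. By \eqref{pieces} and \eqref{counts}, the supremum of $|\bar Y-\bar Y_S|$ over $B(0,S)$ has $L^m$ norm at most
\[
K\sum_{s\le S}(S/s)^{p/m}s^{\alpha+1/2}\le KS^{\alpha+1/2}.
\]
By \eqref{hessian}, the same bound holds for the remainder in the linear expansion of $\bar Y_S$ at $0$. By \eqref{pieces}, $\bar\Gamma(0,S)-W_n$ has $L^m$ norm at most $K\omega_n(S/s_0)^{1/2}$. Together,
\begin{equation}\label{macro}
\Big\|\sup_{\|z\|\le S}|\bar Y(z)-\bar Y(0)+\mu z^TW_n|\Big\|_m\le K\omega_n\,\mu s_0\,(S/s_0)^{3/2}.
\end{equation}
On $D$ we have $\E Y(z)-\E Y(0)\ge c\mu\|z\|^2/s_0$. Markov's inequality on the shells $S/2<\|z\|\le S$ now gives
\begin{equation}\label{tight}
\sup\{\|z\|:z\in D,\ \Phi(z)\le\Phi(0)\}=O_p(n\lambda_n).
\end{equation}
By \eqref{macro}, uniformly for $u$ in compact sets,
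\[
\frac{\Phi(n\lambda_nu)-\Phi(0)}{\mu n\lambda_n}=\tfrac12u^TCu-u^TW_n+h(u)+o_p(1).
\]
The leading term is strongly convex, so $\hat u_n=u(W_n)+o_p(1)$, which proves the theorem.
\end{proof}

By \eqref{hessian}, \eqref{mean} and \eqref{tight}, we also obtain
\begin{equation}\label{start}
\Gamma(\hat z,s_0)=W_n-C\hat u_n+o_p(1)=\gamma(W_n)+o_p(1).
\end{equation}

\subsection{Reading the pattern from the score}

In this subsection we are in any of the three regimes, and $\mu\to\infty$. The latter is automatic in (H) and (C). For $\gamma\in\cP$ define the \emph{defect}
\[
d(\gamma)=h(\hat z)-\gamma^T\hat z\ge0.
\]
It is affine in $\gamma$ and vanishes exactly on the pattern $\partial h(\hat z)$.

We use one geometric fact. If $v$ is a vertex of $\fp(\gamma^*)$, there is $c>0$ such that
\begin{equation}\label{geometry}
d(\gamma)\ge c\,d(v)\quad\text{for all }\gamma\in\cP\text{ in a fixed neighborhood of }\gamma^*.
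\end{equation}
Indeed, near $\gamma^*$ the polytope coincides with a cone with apex $\gamma^*$ that contains the line through $\gamma^*$ and $v$. So every nearby $\gamma\in\cP$ equals $cv+(1-c)\gamma'$ for some $\gamma'\in\cP$.

The next lemma replaces the first-order optimality condition.

\begin{lemma}\label{lem:kkt}
If $1\le s_1=o(n\lambda_n)$, then
\[
\max_{s\le s_1}\ \min_{\gamma\in\cP}\big\{\|\Gamma(\hat z,s)-\gamma\|+d(\gamma)/s\big\}=o_p(1).
\]
\end{lemma}

\begin{proof}
Fix $e$ with $\|e\|\le1$, and write
\[
Y(\hat z+se)-Y(\hat z)=\mu s\big(-\Gamma(\hat z,s)^Te+R_s\big).
\]
We bound the centered part of $R_s$ using \eqref{hessian} for $Y_s$, and \eqref{pieces} and \eqref{counts} with $b\in\{0,se\}$ for the smaller scales. Its $L^4$ norm is at most $Ks^{\alpha-1/2}/\mu$. By \eqref{mean} and Taylor's formula for $G$, the remaining part is $O(s/(n\lambda_n))$. The sum $\sum_{s\le s_0}(s^{\alpha-1/2}/\mu)^4$ is of order $\omega_n^4$, $1/L$ and $\mu^{-4}$ in (H), (C) and (L). Hence $\max_{s\le s_1}|R_s|=o_p(1)$.

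By \eqref{tight}, all the points $\hat z+se$ lie in $D$ with probability tending to one. Minimality of $\hat z$ gives, uniformly in $s\le s_1$,
\[
\frac{h(\hat z+se)-h(\hat z)}s-\Gamma(\hat z,s)^Te\ge-o_p(1).
\]
Taking for $e$ the signed coordinate vectors shows that $\max_s\|\Gamma(\hat z,s)\|\le K+o_p(1)$. So the left side is Lipschitz in $e$, and by a finite net the inequality is uniform over $\|e\|\le1$. By the minimax theorem, the minimum of the left side over $\|e\|\le1$ equals
\[
\max_{\gamma\in\cP}\big\{-d(\gamma)/s-\|\gamma-\Gamma(\hat z,s)\|\big\}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:kkt} can place $\hat z$ near a pattern space. To place it exactly there, we must deal with the infinite slopes of the loss.

\begin{lemma}\label{lem:exact}
Let $\fp$ be a face and $\mathcal K\subset\ri\fp$ a compact set. Let $E_\eta$ be the event that $\dist(\Gamma(\hat z,1),\mathcal K)\le\eta$ and $d(v)\ge1/\eta$ for all vertices $v\notin\fp$. Then
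\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \PP[E_\eta,\ \partial h(\hat z)\ne\fp]=0.
\]
\end{lemma}

\begin{proof}
Let $U=U_\fp$, let $\Pi$ be the orthogonal projection on $U$, and put $d_U=\|\hat z-\Pi\hat z\|$. We work on $E_\eta$ with $\eta$ small. There $h(z)=\max_{v\in\fp}v^Tz$ on $B(\hat z,1)$, so it suffices to show that $d_U=0$.

Lemma~\ref{lem:kkt} with $s=1$, together with \eqref{geometry}, gives $d(v)=o_p(1)$ for the vertices of $\fp$. Their differences span $U^\perp$, so $d_U=o_p(1)$. Let $\gamma^*\in\mathcal K$ be nearest to $\Gamma(\hat z,1)$. Then $h(\hat z)\ge\gamma^{*T}\hat z+c\,d_U$, while $h(z')=\gamma^{*T}z'$ for $z'\in U\cap B(\hat z,1)$. On this ball $\nabla^2Y_1=O_p(1)$, by \eqref{hessian} and because $\int|\ell_1''|\le K$. So for such $z'$,
\begin{equation}\label{gain}
(Y_1+\mu h)(\hat z)-(Y_1+\mu h)(z')\ge\mu\big(c\,d_U-(\eta+o_p(1))\|\hat z-z'\|\big).
\end{equation}

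Fix $\tau\in(0,1)$, and let $\hat J=\{i:|w_i-x_i^T\hat z|\le\tau\}$. Call an index set $J$ with $1\le|J|\le p+1$ \emph{degenerate} if $\|\sum_{i\in J}b_i\Pi x_i\|\le\tau$ for some unit vector $b\in\R^J$.

Suppose that $\hat J$ has no degenerate subset. Then $|\hat J|\le\dim U$, and there is $z'\in U$ with $x_i^Tz'=x_i^T\hat z$ for all $i\in\hat J$ and $\|z'-\hat z\|\le Kd_U/\tau=o_p(1)$. Moving from $\hat z$ to $z'$ leaves the residuals in $\hat J$ unchanged. By \eqref{counts}, the others change $Y-Y_1$ by at most $O_p(1)\tau^{\alpha-1}\|z'-\hat z\|$, which is $o_p(\mu)\,d_U$. If $\eta/\tau$ is small enough, \eqref{gain} and the minimality of $\hat z$ force $d_U=0$, outside an event of vanishing probability.

It remains to bound the probability that $d_U\le\tau$ and $\hat J$ has a degenerate subset. For a $1$-cube $Q$, let $Q_\tau$ be its part within distance $\tau$ of $U$. Let $E_{Q,J}$ be the event that $J$ is degenerate and that $|w_i-x_i^Tz|\le\tau$ for all $i\in J$, for some $z\in Q_\tau$. Fix $z_Q\in Q_\tau$ and condition on the covariates, which determine a choice of $b$. On $E_{Q,J}$, the vector $(w_i-x_i^Tz_Q)_{i\in J}$ has norm at most $K$, and its component along $b$ has size at most $K\tau$. Hence $\PP[E_{Q,J}]\le K\tau n^{-|J|}$.

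If $\hat z\in Q$, then $Q$ contains a $(1,K_0(p+1))$-optimal point for the sample in which the observations in $J$ are redrawn. That sample is independent of $E_{Q,J}$. Summing over $Q$ and $J$, the probability in question is at most $K\tau\,\E[N(1,K_0(p+1))]\le K\tau$, by Proposition~\ref{prop:count}. Since $\tau$ is arbitrary, the lemma follows.
\end{proof}

When $\alpha\ne1/2$, we have $\sum_{s\le s_0}s^{\alpha-1/2}/\mu\to0$. Then \eqref{pieces}, \eqref{mean} and \eqref{start} give
\begin{equation}\label{frozen}
\Gamma(\hat z,1)=\gamma(W_n)+o_p(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $\mathcal O_\fp=\{Cu+\gamma:\partial h(u)=\fp,\ \gamma\in\ri\fp\}$. This is the set of $W$ with $\partial h(u(W))=\fp$ and $\gamma(W)\in\ri\fp$. It is open, because $CU_\fp\oplus\pa(\fp)=\R^p$. A point outside all the $\mathcal O_\fp$ lies in some $CU_\fp+\fp'$, with $\fp'$ a proper face of $\fp$. Such sets are Lebesgue-null; compare the optimality lemma in the appendix of \cite{hwb}.

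Suppose that $W_n$ lies in a fixed compact subset of $\mathcal O_\fp$. Since $\hat u_n=u(W_n)+o_p(1)$, we have $d(v)\ge(c-o_p(1))n\lambda_n$ for all vertices $v\notin\fp$. By \eqref{frozen} and Lemma~\ref{lem:exact}, $\partial h(\hat z)=\fp$ outside an event of vanishing probability. Exhausting the sets $\mathcal O_\fp$ by compact sets completes the proof.
\end{proof}

\subsection{The critical exponent}

In regime (C) we have $\mu=\sqrt L$, and \eqref{frozen} is no longer available. We follow the score through all scales. The next lemma, proved in Appendix~\ref{app:gap}, excludes distant near-ties.

\begin{lemma}\label{lem:gap}
If $\alpha=1/2$, then with probability tending to one,
\[
\|z-\hat z\|\le L^6\big(\Phi(z)-\Phi(\hat z)\big)+L^{21}\quad\text{for all }z\in D.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
The statement is invariant under linear changes of the parameter, so we may assume that $x$ itself is orthogonally invariant. For a nonempty set $I$ of vertices of $\cP$, let $\Pi_I$ be the orthogonal projection on $U_I=\pa(I)^\perp$, and let $\Pi_I^\perp$ be the complementary one. Put $\Sigma_I=\sigma^2\Pi_I^\perp\Sigma\Pi_I^\perp$. This equals $\Sigma_\fp$ when $I$ is the vertex set of a face $\fp$.

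Let $z^I$ minimize $\Phi$ over $D\cap U_I$. We choose it as a function of $(w_i,\Pi_Ix_i)_{i\le n}$. Section~\ref{sec:fluct} applies to $z^I$ as well, and $z^I=O_p(n\lambda_n)$ by \eqref{tight}.

Put $s_1=\sqrt n/L^{30}$. For $t\in[0,1]$, let $s(t)$ be the largest scale not exceeding $s_1^{1-t}$, and set $\gamma^n_t=\Gamma(\hat z,s(t))$.

\medskip\noindent\textbf{Step 1:} (comparison with restricted minimizers)\\
Let $z^*$ be $\hat z$ or one of the $z^I$. There are $O(L)$ scales below $s_0$. So \eqref{pieces} and \eqref{hessian} with $m=4$, and \eqref{mean}, give
\begin{equation}\label{slow}
\max_{s\le s_0}\Big\{\|\Gamma(z^*,s)-\Gamma(z^*,2s)\|+\sup_{z\in B(z^*,s)}\|\bar\Gamma(z,s)-\bar\Gamma(z^*,s)\|\Big\}=O_p(L^{-1/4}).
\end{equation}
Thus the jumps of $\gamma^n$ are uniformly $o_p(1)$. Only $O(\log L)$ scales separate $s(0)$ from $s_0$, so $\gamma_0^n=\gamma(W_n)+o_p(1)$ by \eqref{start}.

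Next apply \eqref{pieces}--\eqref{counts} with $m=L$ on at most $Kn^p$ non-random balls. Uniformly on $B(0,L\sqrt n)$, this gives $Y-Y_1=O_p(L)$, $\sum_{s<s_0}\|\nabla\bar T_s\|=O_p(L^2)$ and $\nabla^2\bar Y_{s_0}=O_p(L/s_0)$. We also have $\nabla\bar Y_{s_0}(0)=-\mu W_n$ and \eqref{mean}. So with probability tending to one,
\[
|\Phi(z)-\Phi(z')|\le L^3(1+\|z-z'\|)\quad\text{for }z,z'\in B(0,L\sqrt n).
\]
Suppose that $s\le s_1$ and $\|\Pi_I^\perp\hat z\|\le Ks$. Then $\Phi(z^I)\le\Phi(\Pi_I\hat z)\le\Phi(\hat z)+KL^3s$, and Lemma~\ref{lem:gap} gives $\|z^I-\hat z\|\le L^{22}s$. Using \eqref{slow}, move up $O(\log L)$ scales at both points and compare the scores there. By \eqref{mean}, their means differ by $o(1)$. Hence, uniformly in $s\le s_1$,
\begin{equation}\label{track}
\|\Pi_I^\perp\hat z\|\le Ks\quad\Longrightarrow\quad\Gamma(\hat z,s)=\Gamma(z^I,s)+o_p(1).
\end{equation}

\medskip\noindent\textbf{Step 2:} (an invariance principle at $z^I$)\\
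By reflection symmetry we may write $\Pi_I^\perp x_i=\zeta_i\xi_i$, where the $\zeta_i$ are i.i.d.\ uniform signs, independent of $\mathcal G=\sigma(w_i,\Pi_Ix_i,\xi_i:i\le n)$. The residuals $r_i=w_i-x_i^Tz^I$ are $\mathcal G$-measurable. Define
\[
X_n^I(t)=\mu^{-1}\sum_i\zeta_i\xi_i\,\ell'(r_i)\,\one\{s(t)<|r_i|\le s(0)\}.
\]
The functions $\ell_s'(r)$ and $\ell'(r)\one\{|r|>s\}$ differ by at most $Ks^{-1/2}$, and only for $s<|r|\le2s$. By Khintchine's inequality and \eqref{counts}, exchanging one for the other changes the normalized sum by at most $K/\mu$ in $L^4$. Therefore, uniformly in $t$,
\begin{equation}\label{walk}
X_n^I(t)=\Pi_I^\perp\big(\Gamma(z^I,s(t))-\Gamma(z^I,s(0))\big)+o_p(1).
\end{equation}

Given $\mathcal G$, the summands of $X_n^I$ are independent, centered and bounded by $M/\mu\to0$. The conditional covariance of $X_n^I(t)$ is
\[
L^{-1}\sum_i\Pi_I^\perp x_ix_i^T\Pi_I^\perp\,\ell'(r_i)^2\,\one\{s(t)<|r_i|\le s(0)\}.
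\]
Replacing the indicator by $\chi(r_i/s(0))-\chi(r_i/s(t))$ costs $O_p(1/L)$, by \eqref{counts}. The sum then splits into dyadic pieces. By Lemma~\ref{lem:local}, the piece at scale $s$ differs from its mean function, evaluated at $z^I$, by at most $Ks^{-1/2}$ in $L^1$. These errors are summable. Since $z^I/n\to0$ in probability and $\log s_1\sim L/2$, the covariance equals
\[
\Pi_I^\perp\Sigma\Pi_I^\perp\,\frac{q(0)(c_++c_-)}L\log\frac{s(0)}{s(t)}+o_p(1)=t\Sigma_I+o_p(1).
\]
Partial sum processes of independent, centered, uniformly small terms converge to Brownian motion when their covariances converge to a linear function of time \cite[Theorem 7.1.4]{ek}. So the conditional law of $X_n^I$ converges in probability to that of a Brownian motion with covariance $\Sigma_I$.

\medskip\noindent\textbf{Step 3:} (limit points)\\
For a vertex $v$, let $\tau_v^n$ be $1-\log d(v)/\log s_1$, truncated to $[0,1]$. For $t<1$ put
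\[
I_n(t)=\{v:\tau_v^n>t\}=\{v:d(v)<s_1^{1-t}\}.
\]
This set is nonempty and decreases with $t$. Suppose that $I_n(t)=I$. The point $\gamma$ supplied by Lemma~\ref{lem:kkt} is a convex combination of vertices, with total weight $o_p(1)$ outside $I$. So $\gamma_t^n$ is within $o_p(1)$ of $\con I$, on which $\Pi_I$ is constant. Moreover $|(v-v')^T\hat z|\le2s(t)$ for $v,v'\in I$, so $\|\Pi_I^\perp\hat z\|\le Ks(t)$. By \eqref{track} and \eqref{walk}, the increments of $\gamma^n$ and $X_n^I$ agree up to a uniform $o_p(1)$ on the interval where $I_n=I$.

The number of these intervals is bounded, and the jumps of $\gamma^n$ are $o_p(1)$. Hence $\gamma^n$ is tight, with continuous limits. Pass to a subsequence along which
\[
\big(\hat u_n,\gamma^n,(\tau_v^n)_v,(X_n^I)_I\big)\ \overset d\longrightarrow\ \big(\hat u,(\gamma_t),(\tau_v)_v,(X^I)_I\big),
\]
and put $I(t)=\{v:\tau_v>t\}$. Then $\gamma_0=\gamma(W)$ and $\gamma_t\in\cP$, and we have:
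\begin{itemize}
\item[a)] On any interval where $I(\cdot)=I$, the processes $\gamma_t$ and $X^I(t)$ have the same increments.
\item[b)] For $t<1$, every vertex of $\fp(\gamma_t)$ belongs to $I(t)$. In particular $\gamma_t\in\con I(t)$.
\end{itemize}
To see b), use a Skorokhod representation and suppose that $\tau_v\le t$. Then $t_n=\max(t,\tau_v^n)\to t$ and $d(v)\ge s(t_n)$. Lemma~\ref{lem:kkt} gives points of $\cP$ that tend to $\gamma_t$ and have defect $o(d(v))$. By \eqref{geometry}, $v$ is not a vertex of $\fp(\gamma_t)$.

\medskip\noindent\textbf{Step 4:} (independence of the past)\\
Let $\mathcal F_t$ be generated by $\hat u$, $(\gamma_{t'})_{t'\le t}$ and $(I(t'))_{t'\le t}$. Fix $I$, and fix $t\in(0,1)$ that is not an atom of any $\tau_v$. We claim:
\begin{itemize}
\item[c)] Given $\mathcal F_t$, on the event $\{I(t)=I\}$, the process $X^I(t+\cdot)-X^I(t)$ is a Brownian motion with covariance $\Sigma_I$.
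\end{itemize}
Put $s=s(t)$, and redraw the signs $\zeta_i$ for $i\in J=\{i:|r_i|\le s\}$. We mark objects built from the new sample by a tilde. The new sample has the same law as the old one. It has the same $z^I$, and the same $\Gamma(z^I,s')$ for all $s'\ge s$. Furthermore,
\[
\tilde\Phi(z)-\Phi(z)=\sum_{i\in J}(\tilde\zeta_i-\zeta_i)\,b_i(z),
\]
where the functions $b_i$ are $\mathcal G$-measurable and $1/2$-H\"older, and $|b_i(z)|\le K\|\Pi_I^\perp z\|^{1/2}$. By \eqref{counts}, $|J|\le Ls$ with probability tending to one. Hoeffding's inequality on a net of mesh $n^{-2}$ then shows that, with probability tending to one,
\[
|\tilde\Phi(z)-\Phi(z)|\le KL^2\sqrt{s\,(1+\|\Pi_I^\perp z\|)}\quad\text{for all }z\in D.
\]

Let $r$ be the distance between the old and new minimizers. On $\{I_n(t)=I\}$ we have $\|\Pi_I^\perp\hat z\|\le Ks$, so Lemma~\ref{lem:gap} gives $r\le KL^8\sqrt{s(s+r)}+L^{21}$. Thus $r\le L^{22}s$, and $|\tilde d(v)-d(v)|\le KL^{22}s$ for all $v$.

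Because $t$ is not an atom, with probability tending to one no $d(v)$ or $\tilde d(v)$ lies in $[s,L^{24}s]$. So $I_n(t)=I$ implies $\tilde I_n(t)=I$, outside an event of vanishing probability. The two events have equal probability, so their symmetric difference is negligible. On their intersection, $\hat u_n$ and the $\tau_v^n\wedge t$ change by $o_p(1)$. So does $(\gamma^n_{t'})_{t'\le t}$, by \eqref{track} applied to both samples.

Finally, $\tilde X_n^I(t+\cdot)-\tilde X_n^I(t)$ uses only the new signs. By Step 2, its law given the entire old sample converges to that of a Brownian motion. Since the two samples have the same law, c) follows.

\medskip\noindent\textbf{Step 5:} (identification of the limit)\\
The set $I(t)$ is a right-continuous step function of $t$. By approximation from above, c) extends to stopping times. We apply it successively at $t_0=0$ and at each time $t_0<1$ where $I(\cdot)$ changes.

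Let $I=I(t_0)$. By a) and b), $\gamma_t$ follows a non-degenerate Brownian motion in the affine hull of $I$ for a positive time, while staying in $\con I$. A Brownian motion at the boundary of a convex set leaves that set immediately. So $\gamma_{t_0}\in\ri\con I$, and hence $I\subset\fp(\gamma_{t_0})$. With b), $I$ is exactly the vertex set of $\fp(\gamma_{t_0})$.

For the same reason, $I(\cdot)$ must change no later than the time at which the motion hits the relative boundary of this face. By b), it cannot change earlier. So $(\gamma_t)_{t\le1}$ is the process of Definition~\ref{def:bm}, conditionally on $W=\gamma_0+C\hat u$. In particular the limit does not depend on the subsequence.

\medskip\noindent\textbf{Step 6:} (the exact pattern)\\
Almost surely no new face is hit exactly at time one. So on $\{\gamma_1\in\ri\fp\}$ we have $\tau_v<1$ for every vertex $v\notin\fp$, which means that $d(v)\to\infty$. Since $\gamma_1^n=\Gamma(\hat z,1)$ converges to $\gamma_1$, Lemma~\ref{lem:exact} shows that $\partial h(\hat z)$ converges to $\fp(\gamma_1)$, jointly with $\hat u_n$.
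\end{proof}

\section{Pattern recovery}\label{sec:recovery}

Let $\alpha<1/2$. By Theorem~\ref{thm:error}, the penalty dominates the noise in the estimation error once $\lambda_n\gg n^{-1/(3-2\alpha)}$. Patterns require a polynomially larger penalty.

\begin{theorem}\label{thm:low}
Let $0<\alpha<1/2$.
\begin{itemize}
\item[i)] There is $K$ such that for every $\lambda_n\ge0$, every $1$-Lipschitz penalty $f$, convex or not, and every affine hyperplane $H$,
\[
\PP[\hat\theta_n\in H]\le K\big((n^\alpha\lambda_n)^{1/(1-\alpha)}+n^{-1/4}\big).
\]
\item[ii)] Let $f$ be polyhedral and satisfy the irrepresentability condition $CU_\cP\cap\ri\cP\ne\emptyset$ of \cite{hwb}. If $\lambda_n\to0$ and $n^\alpha\lambda_n\to\infty$, then
\[
\lim_{n\to\infty}\PP[\partial f(\hat\theta_n)=\partial f(\theta_0)]=1.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For i) we may assume that $\mu\le1$, so that $\lambda_n\le n^{-\alpha}$ and \eqref{consistency} applies. Take $\delta$ with $B(\theta_0,\delta)\subset\Theta$, and put $D=B(0,\delta n/2)$ and $T=\min(\mu^{-1/(1-\alpha)},n^{1/4})$. Let $e$ be a unit normal of $H_n=n(H-\theta_0)$.

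For an integer $0\le j\le T$, replace every $w_i$ by $w_i+jx_i^Te$. This translates $Y$ by $je$. As the Fisher information is finite, the squared Hellinger distance per observation is at most $K(T/n)^2$. So the law of the sample changes by at most $KT/\sqrt n\le Kn^{-1/4}$ in total variation.

Suppose that $z=n(\hat\theta_n-\theta_0)$ lies in $H_n\cap B(0,\delta n/4)$ for the original sample. Since $F$ is $\mu$-Lipschitz, the function $F-F(\cdot-je)$ varies between points at distance $r$ by at most
\[
2\mu\min(r,T)\le2\mu T^{1-\alpha}r^\alpha\le2r^\alpha.
\]
Hence $z+je\in H_n+je$ is $(1,2)$-optimal on $D$ for the translated sample. A $1$-cube meets at most $1+\sqrt p$ of the hyperplanes $H_n+je$. Averaging over $j$ gives
\[
\PP[\hat\theta_n\in H]\le\frac{1+\sqrt p}T\,\E[N(1,2)]+Kn^{-1/4}+Ke^{-cn},
\]
and Proposition~\ref{prop:count} proves i).

For ii), regime (L) holds because $\alpha(3-2\alpha)<1$. Choose $u_0\in U_\cP$ with $-Cu_0\in\ri\cP$. Since $\partial h(u_0)=\cP$, we have $u(0)=u_0$ and $\gamma(0)=-Cu_0$. The claim follows from \eqref{frozen} and Lemma~\ref{lem:exact} with $\fp=\cP$.
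\end{proof}

So if $\lambda_n=o(n^{-\alpha})$, then with probability tending to one the Lasso, SLOPE, SCAD and MCP all return no zeros and no ties. The range $n^{-1/(3-2\alpha)}\ll\lambda_n\ll n^{-\alpha}$ shows how misleading the limit of the error can be. There, under irrepresentability, $\hat u_n$ converges to a point of the true pattern space, yet the estimator has no pattern at all.

\section{Examples}\label{sec:examples}

\begin{example}[Robust regression]
The losses $|r|^\alpha$, $\log(1+|r|^\alpha)$ and $1-e^{-|r|^\alpha}$ satisfy A2). Gaussian, logistic and Cauchy errors satisfy A3). For any of these pairs and $t>0$,
\[
g'(t)=\int_0^\infty\rho'(r)\big(q(r-t)-q(r+t)\big)\,dr>0,\qquad g''(0)=-2\int_0^\infty\rho'(r)q'(r)\,dr>0,
\]
so A4) holds.
\end{example}

\begin{example}[Exponential power likelihood]
Let $q(r)\propto e^{-|r|^\alpha}$ and $\rho(r)=|r|^\alpha$, so that \eqref{objective} is a penalized maximum likelihood estimator. The Fisher information is finite exactly when $\alpha>1/2$. In that case it equals $g''(0)$, and $g(t)-g(0)$ is a Kullback--Leibler divergence. Theorem~\ref{thm:high} therefore gives pattern convergence for every regular member of the family with $\alpha<1$.
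\end{example}

\begin{example}[The Lasso at the critical exponent]
Let $\rho(r)=|r|^{1/2}$, so that $\sigma^2=q(0)/4$. Let $x$ be orthogonally invariant with $\E[x_1^2]=\varsigma^2$, and take $f(\theta)=a\sigma\varsigma\|\theta\|_1$ with $a>0$. Then $\cP$ is a cube, and the coordinates of $\gamma_t$ are independent. Let $B$ be a standard Brownian motion. If $\theta_{0,j}=0$, then
\[
\PP[\hat u_j=0]=\PP\big[|B(1)|<a\big],\qquad\lim_{n\to\infty}\PP[\hat\theta_{n,j}=0]=\PP\Big[\max_{1\le t\le2}|B(t)|<a\Big].
\]
A penalty calibrated from the limit of the error thus selects each null variable strictly more often than intended.
\end{example}

\section{Discussion}\label{sec:discussion}

The estimation error of a penalized $M$-estimator is governed by the score at a coarse scale, and its pattern by the score at the finest scale. SLD is one way to make the two agree. For losses with a cusp, under the usual balance of penalty and noise, they agree exactly when the score has finite variance. At the boundary their difference is an absorbed Brownian motion. Beyond it, the smallest residuals destroy every pattern until the penalty reaches the level $n^{-\alpha}$.

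Our results concern global minimizers, in fixed dimension, with bounded covariates and a single cusp at the minimum of the loss. Two cases within this setting remain open. One is the critical law for non-elliptical designs, where the reflections in the proof of Theorem~\ref{thm:crit} are unavailable. The other is the limit law in the window $\lambda_n\asymp n^{-\alpha}$ for $\alpha<1/2$.

\appendix
\section{Appendix}
\subsection{Absence of distant near-ties}\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix a scale $s\in[L^{20},2\delta n]$. For an $s$-cube $Q$ put
\[
\Delta_Q=\inf\{\Phi(z):z\in D,\ \|z-a_Q\|\ge K_1s\}-\inf_{Q\cap D}\Phi,\qquad A_Q=\{0\le\Delta_Q\le s/L^5\}.
\]
Note that $\{\Delta_Q\ge0\}\subset\mathcal M_Q$.

Apply $R=\lceil L^4\rceil$ successive $k$-replacements at $Q$, with $k=\sqrt s/L^4\ge L^6$. After $j$ rounds the sample has likelihood ratio $\Lambda_{Q,k_j}$, where $1-k_j/n=(1-k/n)^j$, so that $k_j\le2\sqrt s$. By Lemma~\ref{lem:replace}, outside an event of probability $KRe^{-cL^6}$, every round increases $\Delta_Q$ by at least $ck\sqrt s>s/L^5$.

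In that case at most one of the $R$ samples lies in $A_Q$, and if one does, the last sample lies in $\mathcal M_Q$. By Proposition~\ref{prop:count}~iii),
\[
\sum_{j=1}^R\sum_Q\E[\Lambda_{Q,k_j}\one_{A_Q}]\le\sum_Q\E[\Lambda_{Q,k_R}\one_{\mathcal M_Q}]+Kn^pR^2e^{-cL^6}\le K.
\]
Choose $j$ for which the inner sum is at most $K/R$. The Cauchy--Schwarz inequality and the same proposition give
\[
\sum_Q\PP[A_Q]\le\Big(\sum_Q\E[\Lambda_{Q,k_j}\one_{A_Q}]\Big)^{1/2}\Big(\sum_Q\E[\Lambda_{Q,k_j}^{-1}\one_{\mathcal M_Q}]\Big)^{1/2}\le K/L^2.
\]
There are $O(L)$ scales, so with probability tending to one no $A_Q$ occurs at any of them. The cube containing $\hat z$ has $\Delta_Q\ge0$, and hence $\Delta_Q>s/L^5$.

Now let $z\in D$ with $\|z-\hat z\|\ge L^{21}$, and take the largest scale $s$ with $(K_1+\sqrt p)s\le\|z-\hat z\|$. Then $\Phi(z)-\Phi(\hat z)>s/L^5\ge\|z-\hat z\|/L^6$, which proves the lemma.
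\end{proof}

\end{document}
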